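# The Minimax Regret of Federated Bandits under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated private bandits, in which $M$ agents play the same $K$ arms for $T$ time slots and everything an agent does or sends must be $\epsilon$-differentially private in its rewards. For the master-worker structure and all $M,T\ge1$, $K\ge2$ and $0<\epsilon\le1$, we show that the minimax regret equals, up to universal constants,
$$\min\Big\{MT,\ \sqrt{KMT}+\frac K\epsilon\log\Big(2+\frac{\epsilon MT}{K}\Big)+\frac{\sqrt{KM}}{\epsilon}+M\lambda\Big\},$$
where $\lambda=1+(\log^*K-\log^*(\epsilon^2M/K))_+$ and $\log^*$ is the iterated logarithm. Our algorithm does not need to know $T$, also has logarithmic gap-dependent regret, and extends to fully decentralized networks. The lower bound allows unlimited interaction.

## I. Introduction

Agents that face the same learning problem can learn faster by sharing their observations. When these observations are the responses of individual customers, sharing them puts privacy at risk.

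Li, Song and Fragouli [1] modeled this conflict as a federated multi-armed bandit (MAB) problem. In their example, the stores of a chain recommend items and the parent company aggregates what they learn. Each store protects its customers by differential privacy (DP) [2]. The main theorem of [1] bounds the regret of a private master-worker algorithm by
$$O\Big(MK\Delta_{\max}\max\Big\{\Big(\frac{\log T}{\epsilon\Delta_{\min}}\Big)^{2.25},\frac{\log T}{\Delta_{\min}^2}\Big\}\Big),$$
where $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest positive gaps. This bound is linear in $M$, so it shows no gain from cooperation.

In this paper, we determine how much cooperation can gain. Every agent that contributes to an estimate adds its own noise. Many exploring agents therefore produce much noise, while few exploring agents keep the others waiting. We resolve this trade-off by taking quick decisions with many agents and checking them later with fewer agents.

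### A. Related Work

For a single agent, private elimination achieves regret $O(\sum_j\log T/\Delta_j+K\log T/\epsilon)$ [3]. This order is optimal [4], and the asymptotic constant is known for Bernoulli rewards [5]. The minimax rate is $\sqrt{KT}+K/\epsilon$ up to logarithms [3], [6], [7]. Luu [7] reports that a 2026 preprint of Dewasurendra states a sharper single-agent rate. We have not seen that preprint and claim no priority for $M=1$.

For several agents, the closest result we know is that of Li and Song [8]. Their elimination algorithm removes the factor $M$ from the non-private term. Rescaled to privacy level $\epsilon$, its privacy term is $O(K\sqrt M\log^{1.5}(KT)/\epsilon)$. Other works treat approximate DP on graphs [9], heterogeneous rewards [10], linear contextual rewards [11], and secure aggregation [12], which our model does not provide. We know of no matching upper and lower bounds in the number of agents for the model of [1].

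Several of our tools are borrowed. Adding noise to disjoint batches of rewards follows [3]. Eliminating arms against a reference value, with no union bound over arms, follows [13]. Tower-like stage sizes and the $\log^*$ barrier come from best-arm identification with few rounds [14]. Playing a good candidate while exploring slowly is used in [7] under another privacy model. Our lower bound combines the instances of [15] and [4], the product structure of interactive transcripts [16], and a likelihood ratio bound in the spirit of [17].

### B. Main Contributions

i) We give a master-worker algorithm with the regret stated in the abstract (Theorem 2). Its privacy terms are $(K/\epsilon)\log(2+\epsilon MT/K)+\sqrt{KM}/\epsilon$. Compared with [8], the coefficient of $\sqrt M/\epsilon$ falls from $K\log^{1.5}(KT)$ to $\sqrt K$.

ii) We extend the algorithm to any connected network, at an additive cost that does not depend on $T$ (Theorem 3).

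iii) We prove a lower bound that matches i) up to a universal constant, with no relation assumed among $M$, $K$, $T$ and $\epsilon$ (Theorem 4).

## II. System Model and Problem Formulation

### A. Federated Private Bandit Framework

There are $M$ agents and $K\ge2$ arms. In slot $t$, agent $i$ pulls an arm $a_i(t)$ and observes a reward $r_i(t)$. Each pull of arm $j$ gives a fresh sample from a distribution $\nu_j$ on $[0,1]$ with mean $\mu_j$. Let $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. Let $n_{i,j}(t)$ count the pulls of arm $j$ by agent $i$ up to slot $t$, and let $n_j(t)=\sum_in_{i,j}(t)$. The regret is
$$R(T)=\sum_j\Delta_j\,\mathbb E[n_j(T)].$$

In the master-worker structure, the agents may exchange any finite number of messages with a central node after each slot. In the decentralized structure, they are the nodes of a connected graph and a message travels one edge per slot. All parties have independent private randomness.

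Logarithms are natural unless a base is shown, and $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a value at most $1$. We write
$$N=MT,\qquad \rho=\epsilon^2M/K,\qquad \lambda=1+(\log^*K-\log^*\rho)_+ .$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

### B. Differential Privacy

**Definition 1.** Fix an agent $i$. An adversary plays the role of all other parties. It sees every action and message of agent $i$ and adaptively chooses the messages that agent $i$ receives. An algorithm is *$\epsilon$-differentially private* if, for every agent, every adversary, all reward sequences $\mathbf r,\mathbf r'\in[0,1]^T$ of that agent that differ in one slot, and every measurable set $\mathcal S$,
$$\Pr\{\text{adversary's view}\in\mathcal S\mid\mathbf r\}\le e^\epsilon\Pr\{\text{adversary's view}\in\mathcal S\mid\mathbf r'\}.$$

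This is the requirement of [1] with $\delta=0$, imposed on the whole sequence of actions and messages. Throughout, $0<\epsilon\le1$.

## III. Federated Private Multi-Armed Bandits

We present the master-worker algorithm, then its decentralized version, and then the lower bound.

### A. DP-Master-worker Re-elimination Algorithm

The central node keeps sets of arms $A_0=[K],A_1,A_2,\dots$ The set $A_s$ at *level* $s$ is obtained from $A_{s-1}$ by removing arms that appear worse than the best by a multiple of $2^{-s}$. No removal is final. Level $s$ is created in phase $s$, and it is recomputed with higher confidence roughly each time its *age* doubles.

An agent with no exploration task makes a *default pull*. It plays a uniformly random arm of the current default set and discards the reward.

**Algorithm 1: DP-Master-worker Re-elimination**

1. Set $A_0=P_0=[K]$.
2. For phase $v=1,2,\dots$, with default set $P_{v-1}$:
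   - For $s=1,\dots,v$, let $d=v-s$ be the age of level $s$. If $d=0$ or $2^{\lfloor\log_2d\rfloor}$ divides $v$, set $(A_s,Q)\leftarrow\mathrm{Filter}(A_{s-1};s,d)$.
   - Let $P_v$ be the set $Q$ returned for $s=v$.

We refer to this use of Filter as *call* $(s,d)$. Its parameters are
$$\gamma=2^{-s},\qquad \ell=200(d+1),\qquad p=2^{d/2},$$
$$x_0=1,\qquad y_0=\max\{20,\rho\,8^{-v}\},\qquad x_{k+1}=e^{y_k},\qquad y_{k+1}=x_{k+1}^{1/4}.$$
Here $\gamma$ is the accuracy, $\ell$ is the confidence, and $p$ is the factor by which exploration is slowed down.

**Filter$(A;s,d)$**

1. Set $B_0=A$. For *stage* $k=0,1,\dots$, as long as $B_k\ne\emptyset$:
   - Obtain $(X_{k,j})_{j\in B_k}$ from $\mathrm{Estimate}(B_k,\ |A|/x_k,\ \ell y_k)$.
   - Let $\kappa_k=\lceil|A|/x_{k+1}\rceil$. Let $q_k$ be the $\kappa_k$-th largest of these estimates, or $-\infty$ if $|B_k|<\kappa_k$.
   - Set $\theta_k=\max\{q_0,\dots,q_k\}$ and $B_{k+1}=\{j\in B_k:X_{k,j}>\theta_k+3\gamma\}$.
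2. Let $\theta$ be the last $\theta_k$. In the first stage $k$ with $q_k=\theta$, let $S$ be the $\kappa_k$ arms with the largest estimates, with ties broken by index.
3. Let $A'$ be the set of arms with at least one estimate $X_{k,j}\ge\theta-3\gamma$.
4. Return $(A',Q)$, where $Q=A'$ if $|A'|\ge|A|/2$ and $Q=S$ otherwise.

Note that $|B_{k+1}|\le\kappa_k-1$, so $|B_k|\le|A|/x_k$ for all $k$. Also $\emptyset\ne S\subseteq A'$.

**Estimate$(B,b,h)$, where $|B|\le b$**

1. Set
$$m=\Big\lceil\frac M{pb}\Big\rceil,\qquad n=\Big\lceil\frac h{\gamma^2}+\frac{4(h+\sqrt{mh})}{\epsilon\gamma}\Big\rceil,\qquad \tau=\Big\lceil\frac{2pbn}M\Big\rceil+2 .$$
2. For each $j\in B$, split $n$ pulls of arm $j$ into at most $m$ blocks of length at most $\lceil n/m\rceil$. Deal all blocks to the agents in round-robin order.
3. All agents make default pulls for $\tau$ slots.
4. In the next $\tau$ slots, each agent performs its blocks (the *exploration pulls*) and otherwise makes default pulls.
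5. For each block, its agent reports the sum of the rewards plus independent $\mathrm{Lap}(1/\epsilon)$ noise. The estimate $X_j$ is the total of the reports on arm $j$, divided by $n$.

The blocks fit into $\tau$ slots. If $m=1$, then $M\le pb$, and an agent needs at most $(b/M+1)n\le2pbn/M$ slots. If $m\ge2$, then $bm\le2M$, so an agent has at most two blocks and needs at most $2(n/m+1)\le2pbn/M+2$ slots.

**Lemma 1 (Privacy error bound).** Conditionally on the past, the output of Estimate satisfies, for every nonempty $J\subseteq B$, every $x\ge1$ and either sign,
$$\Pr\Big\{\pm\frac1{|J|}\sum_{j\in J}\frac{X_j-\mu_j}\gamma>x\Big\}\le e^{-|J|hx}.$$

*Proof.* Since $2h/(n\epsilon\gamma)\le1/2$, Fact 1 (Appendix A) gives
$$\log\mathbb E\,e^{\pm2h(X_j-\mu_j)/\gamma}\le\frac{h^2}{2n\gamma^2}+\frac{8mh^2}{(n\epsilon\gamma)^2}\le h .$$
The estimates are conditionally independent, so Markov's inequality bounds the probability by $e^{|J|h(1-2x)}\le e^{-|J|hx}$. ∎

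**Theorem 1 (Privacy of Algorithm 1).** Algorithm 1 is $\epsilon$-differentially private.

*Proof.* Fix the randomness of the adversary and the randomness that agent $i$ uses for default pulls. The view is then a function of the reports of agent $i$, and the block behind each report is determined by the earlier reports. The joint density of the reports is a product of Laplace densities centered at the block sums. Along any fixed sequence of reports the blocks are disjoint. Changing one reward thus moves at most one center, by at most $1$, and changes the density by a factor of at most $e^\epsilon$. ∎

**Theorem 2 (Regret of Algorithm 1).** For every instance and every $T\ge1$,
$$R(T)\lesssim\min\Big\{\sum_{j:\Delta_j>0}\frac{\log(2+N\Delta_j^2)}{\Delta_j},\ \sqrt{KN}\Big\}+\frac K\epsilon\log\Big(2+\frac{\epsilon N}K\Big)+\frac{\sqrt{KM}}\epsilon+M\lambda .\tag{1}$$

*Proof outline.* Let $H_s$ be a smoothed count of the arms with gap at most $2^{-s}$. We show that the noise due to using many agents costs about $(\sqrt M/\epsilon)(H_s-H_{s+1})/\sqrt{H_s}$ at level $s$. These costs telescope to $O(\sqrt{KM}/\epsilon)$. Recomputing a level at age $d$ uses a fraction $2^{-d/2}$ of the agents, so this cost is also summable over $d$. Meanwhile the other agents play arms whose gaps are about $2^{-d}$ times the accuracy of the level, which makes waiting cheap. Appendix C has the complete proof.

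*Remark.* The terms $\sqrt{KM}/\epsilon$ and $M\lambda$ do not grow with $T$. On a fixed instance, the terms that do grow have the order of the bound for one private learner with $MT$ pulls [3]. We have not optimized the constants.

### B. DP-Decentralized Re-elimination Algorithm

Suppose that the agents know $M$, their own labels, and a bound $D$ on the diameter of the graph.

**Algorithm 2: DP-Decentralized Re-elimination.** Every agent runs its own copy of the central node of Algorithm 1. At the end of each use of Estimate, the agents flood the reports for $D$ slots, during which they make default pulls.

The central node is deterministic given the reports, so all copies agree.

**Theorem 3 (Privacy and regret of Algorithm 2).** Algorithm 2 is $\epsilon$-differentially private. It satisfies (1) with $M\lambda$ replaced by $(1+D)M\lambda$.

*Proof.* Forwarded messages are functions of what the agent has received, so the proof of Theorem 1 applies. Appendix C proves the regret bound for every $D\ge0$. ∎

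*Remark.* The decentralized result of [1] uses consensus averaging and Gaussian rewards, whereas Theorem 3 uses forwarding and bounded rewards.

### C. Lower Bound

**Theorem 4 (Minimax lower bound).** For every $T\ge1$ and every $\epsilon$-differentially private algorithm in either structure, there is an instance on which
$$R(T)\gtrsim\min\Big\{N,\ \sqrt{KN}+\frac K\epsilon\log\Big(2+\frac{\epsilon N}K\Big)+\frac{\sqrt{KM}}\epsilon+M\lambda\Big\}.$$

*Proof outline.* The likelihood ratio of the transcript has one factor per agent. If the mean of arm $j$ moves by $\Delta$, privacy bounds the logarithm of factor $i$ by $2\epsilon\Delta n_{i,j}$. Each factor has mean one, so its contribution to the divergence is of second order in this bound. This gives $\sqrt{KM}/\epsilon$. Applied to stopped transcripts, the same estimate limits how fast the pulls can concentrate on the best arm, which gives $M\lambda$. Appendix D has the complete proof.

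*Remark.* Since $R(T)\le N$, Theorems 2 and 4 determine the minimax regret in the master-worker structure. Each of the four terms dominates in some regime:

- the first as $T\to\infty$;
- the second for $M=1$, $K=2$, $T=\epsilon^{-2}\to\infty$;
- the third for $K=2$, $M=T=\epsilon^{-1}\to\infty$;
- the fourth for $\epsilon=1$, $M=K$, $T=\log^*K\to\infty$.

Algorithm 2 is also minimax optimal if $D$ is bounded or $D\lambda\sqrt{M/K}\lesssim\sqrt T+1/\epsilon$.

## IV. Conclusion

We determined the minimax regret of master-worker federated bandits under pure differential privacy, up to universal constants. The noise added separately by the agents costs $\sqrt{KM}/\epsilon$, with no logarithmic factor and no dependence on the horizon. The exact dependence on the graph for networks of large diameter, and the exact rate under approximate DP, are not settled here.

## V. Appendix

### A. Useful Facts

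**Fact 1.** If $r\in[0,1]$ has mean $\mu$, then $\mathbb Ee^{x(r-\mu)}\le e^{x^2/8}$ (Hoeffding's lemma). If $Z\sim\mathrm{Lap}(1/\epsilon)$ and $|x|\le\epsilon/2$, then $\mathbb Ee^{xZ}=(1-x^2/\epsilon^2)^{-1}\le e^{2x^2/\epsilon^2}$.

**Fact 2.** For laws $\mathbb P,\mathbb Q$ and a function $f$ with values in $[0,1]$, Pinsker's inequality gives $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2}$. For an event $F$, data processing gives $\mathbb P(F)\log(1/\mathbb Q(F))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$.

### B. Lemmas

In the analysis we let the algorithm run forever, so that every call is completed.

**Lemma 2 (Schedule).**

i) Each level is called once with age $0$ and once with an age in each interval $[2^c,2^{c+1})$, $c=0,1,\dots$ Hence its calls of age at most $d_0$ satisfy $\sum\ell\lesssim1+d_0$.

ii) The input of any call at level $s$ is obtained from $[K]$ by a deterministic chain of earlier calls at levels $u=1,\dots,s-1$, each applied to the output of the previous one. The call at level $u$ of this chain has $\ell\ge50(s-u)$.

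iii) A call in phase $v$ has $y_k\ge20\cdot4^k$ and at most $2(\lambda+v)$ stages.

*Proof.* i) The interval $[s+2^c,s+2^{c+1})$ contains exactly one multiple of $2^c$.

ii) The levels called in phase $v$ form an interval ending at $v$. So whenever a level is recomputed, all existing higher levels are recomputed after it, and the latest calls at levels $1,\dots,s-1$ form a chain. Let the present phase be $v\ge s$, and let $v-u\in[2^c,2^{c+1})$. By i), the latest call at level $u$ had age at least $2^{c-1}\ge(s-u)/4$. (If $c=0$, it was made in the present phase with age $1$.)

iii) For $y\ge20$ we have $e^{y/4}\ge4y$. Thus $y_{k+1}\ge4y_k$ and $y_{k+2}\ge e^{y_k}$. Stage $k\ge1$ occurs only if $y_k\le x_k\le K$, which forces $\lfloor k/2\rfloor\le\log^*K-\log^*y_0$. Since $\rho\le8^vy_0$ and $8y\le e^y$ for $y\ge20$, we have $\log^*\rho\le\log^*y_0+v$. Hence $\lfloor k/2\rfloor\le\lambda-1+v$. ∎

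For a call with input $A$, we measure gaps in units of its accuracy:
$$\delta_j=\frac{\Delta_j}\gamma,\qquad z=\min_{j\in A}\delta_j,\qquad z'=\min_{j\in A'}\delta_j,$$
$$w=\sum_{j\in A}(\delta_j+\delta_j^4),\qquad V=\sum_kx_k^{5/8}\sum_{j\in B_k}\delta_j .$$
The quantity $V$ will control the regret of exploration pulls. We write $\delta(J)$ for the average of $\delta_j$ over a set $J$.

**Lemma 3 (One call).** Conditionally on everything before the call:

i) $\|z'-z\|_{24}\lesssim e^{-\ell/48}$, and $\|\delta_j\mathbf 1\{j\in A'\}\|_{24}\lesssim1+z$ for every $j$;

ii) $V\lesssim|A|^{3/4}w^{1/4}$ always, and $\mathbb EV\lesssim w$;

iii) $\|\delta(Q)\|_2\lesssim\min\{1+z,\ w/|A|\}$.

*Proof.* Let $\xi_{k,j}=(X_{k,j}-\mu_j)/\gamma$, and let $\bar\xi_j$ be the largest $|\xi_{k,j}|$ over the stages that contain $j$. Let $U$ be the positive part of the largest average of $\xi_{k,j}$ over a set $J\subseteq B_k$ of size $\kappa_k$, over all stages $k$.

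Stage $k$ has at most $(e|A|/\kappa_k)^{\kappa_k}\le e^{2\kappa_ky_k}$ such sets. Also $|A|\le\kappa_kx_{k+1}\le e^{2\kappa_ky_k}$. For $x\ge1$, Lemma 1 and $y_k\ge20\cdot4^k$ give
$$\Pr\{\bar\xi_j>x\}\le e^{-\ell x},\qquad\Pr\{U>x\}\le|A|^{-4}\sum_ke^{-\kappa_ky_k(\ell x-10)}\le|A|^{-4}e^{-\ell x}.\tag{2}$$
In particular, $\bar\xi_j$ and $U$ have bounded $L^{48}$ norms.

Let $j^*$ be a best arm of $A$, and let $\eta=(\mu^*-\theta)/\gamma$. The arms of $S$ have estimates at least $\theta$ in the stage that defines $S$. The last estimate of $j^*$ is at most $\theta+3\gamma$. Therefore
$$z-U\le\delta(S)-U\le\eta\le z+3+\bar\xi_{j^*}.\tag{3}$$
An arm is in $A'$ exactly when $\delta_j-\xi_{k,j}\le\eta+3$ for some $k$. With (3), this gives two implications:
$$j\in A'\ \Longrightarrow\ \delta_j\le z+6+\bar\xi_j+\bar\xi_{j^*},\tag{4}$$
$$j\in A,\ \ \delta_j\le z+1,\ \ \xi_{0,j}\ge-1,\ \ U\le1\ \Longrightarrow\ j\in A'.\tag{5}$$

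We first prove i). By (3) and $S\subseteq A'$, we have $0\le z'-z\le3+\bar\xi_{j^*}+U$. By (5) and (2), $z'=z$ with probability at least $1-2e^{-\ell}$. The Cauchy–Schwarz inequality gives the first claim, and (4) gives the second.

Next, Hölder's inequality gives $\sum_{j\in B_k}\delta_j\le(|A|/x_k)^{3/4}w^{1/4}$. Since $\sum_kx_k^{-1/8}\lesssim1$, the first claim of ii) follows. By (3) and (4), both possible choices of $Q$ satisfy
$$\delta(Q)\le z+6+\bar\xi_{j^*}+U+\frac2{|A|}\sum_{j\in A}\bar\xi_j,$$
so $\|\delta(Q)\|_2\lesssim1+z$. If $w\ge|A|/4$, then $|A|^{3/4}w^{1/4}\lesssim w$ and $1+z\le5w/|A|$, which proves ii) and iii) in this case.

Now let $w<|A|/4$. Then more than $3|A|/4$ arms of $A$ have $\delta_j\le1$. Let $F$ be the event that $U>1$ or that at least $|A|/4$ arms have $\xi_{0,j}<-1$. By (2) and Lemma 1,
$$\Pr\{F\}\le|A|^{-4}+2^{|A|}e^{-\ell|A|/4}\lesssim|A|^{-4}.$$
Outside $F$, more than $|A|/2$ arms have both $\delta_j\le1$ and $\xi_{0,j}\ge-1$. This has two consequences.

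First, these arms lie in $A'$ by (5), so $Q=A'$. Thus $\delta(Q)\le2w/|A|+w\mathbf 1_F$ in all cases, which proves iii).

Second, $q_0\ge\mu^*-2\gamma$ outside $F$, because $\kappa_0\le\lceil|A|/2\rceil$. Then $j\in B_{k+1}$ forces $\xi_{k,j}>1$, an event of probability at most $e^{-y_k}=1/x_{k+1}$. Hence $\mathbb E[V\mathbf 1_{F^c}]\le w\sum_kx_k^{-3/8}\lesssim w$. On $F$ we use $V\le w\sum_{k:x_k\le|A|}x_k^{5/8}\lesssim w|A|$. This proves ii). ∎

For $s\ge0$, define the deterministic quantities
$$H_s=\sum_j(1+2^s\Delta_j)^{-2},\qquad W_s=H_s-H_{s+1},\qquad\beta_s=\frac{W_s}{H_s},\qquad g_s=|\{j:\Delta_j\le2^{-s}\}|.$$
Since $(1+x)^{-2}-(1+2x)^{-2}\asymp\min\{x,x^{-2}\}$, we have
$$W_s\asymp\sum_{j:\Delta_j>0}\min\{2^s\Delta_j,(2^s\Delta_j)^{-2}\},\qquad H_s\asymp g_s+W_s,\qquad W_s\le H_s\le K.\tag{6}$$

**Lemma 4 (Input of a call).** For every call at level $s$, without conditioning,
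$$\|z\|_{24}\lesssim1,\qquad\|w\|_4\lesssim W_s,\qquad\big\||A|\big\|_4\lesssim H_s,\qquad\big\|1/|A|\big\|_4\lesssim1/g_s .$$

*Proof.* Along the chain of Lemma 2 ii), Lemma 3 i) gives
$$\|z\|_{24}\lesssim\sum_{u<s}2^{s-u}e^{-50(s-u)/48}\lesssim1 .$$
Apply this bound and Lemma 3 i) to the last call of the chain. Markov's inequality gives $\Pr\{j\in A\}\lesssim\delta_j^{-24}$. For $s=1$ this holds trivially, as $\delta_j\le2$. Hence
$$\|w\|_4\lesssim\sum_j(\delta_j+\delta_j^4)\min\{1,\delta_j^{-6}\}\lesssim W_s .$$
The third claim follows from $|A|\le g_s+w$.

For the last claim, let $G=\{j:\Delta_j\le2^{-s}\}$ and $g=g_s$. For $1\le c<s$, let $m_c=\lfloor g2^{-c-1}\rfloor+1$. Consider two events in the call at level $s-c$ of the chain.

- Its input has at least $g/2$ arms, and $U>1$. By (2), this has probability at most $16g^{-4}e^{-50c}$.
- At least $m_c$ arms of $G$ have $\xi_{0,j}<-1$. By Lemma 1, this has probability at most $(e2^{c+1})^{m_c}e^{-50cm_c}\le e^{-47cm_c}\le g^{-4}e^{-35c}$. The last step uses $g\le m_c2^{c+1}\le e^{3cm_c}$.

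Suppose that none of these events occurs. By (5) and induction along the chain, the call at level $s-c$ removes at most $g2^{-c-1}$ arms of $G$, and at least $g/2$ arms of $G$ remain throughout. Hence $\Pr\{|A|<g/2\}\lesssim g^{-4}$. As $|A|\ge1$, we get $\mathbb E|A|^{-4}\lesssim g^{-4}$. ∎

**Lemma 5 (Expected costs).** Every call at level $s$ satisfies
$$\mathbb EV\lesssim W_s,\qquad\mathbb E\big[V/\sqrt{|A|}\big]\lesssim W_s/\sqrt{H_s}.$$
The average gap $\bar\Delta_v$ of the default set of phase $v$ satisfies $\|\bar\Delta_v\|_2\lesssim2^{-v}\beta_v$.

*Proof.* We combine Lemmas 3 and 4, which give the first claim directly.

If $W_s\le g_s$, then $H_s\asymp g_s$, and by Cauchy–Schwarz
$$\mathbb E\big[V/\sqrt{|A|}\big]\lesssim\mathbb E\big[w/\sqrt{|A|}\big]\lesssim W_s/\sqrt{g_s}.$$
Otherwise $H_s\asymp W_s$, and $\mathbb E[V/\sqrt{|A|}]\lesssim\mathbb E[(|A|w)^{1/4}]\lesssim\sqrt{H_s}$. This proves the second claim.

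For $v\ge2$, the default set is returned by call $(v-1,0)$. For that call,
$$\|\delta(Q)\|_2\lesssim\min\big\{1,\ \|w\|_4\,\|1/|A|\|_4\big\}\lesssim\min\{1,W_{v-1}/g_{v-1}\}\lesssim\beta_{v-1}.$$
For $v=1$ we have $\bar\Delta_1=K^{-1}\sum_j\Delta_j\lesssim\beta_0$. Finally $\beta_{v-1}\lesssim\beta_v$, because $W_{v-1}\asymp W_v$ by (6) and $H_{v-1}\ge H_v$. ∎

### C. Proof of Theorems 2 and 3

We allow $D$ slots of flooding per stage, with $D=0$ for Algorithm 1. Only pulls in the first $T$ slots are counted. Default pulls affect neither the reports nor the schedule, so each default pull of phase $v$ can be charged $\bar\Delta_v$. Put
$$\Gamma=\sum_{j:\Delta_j>0}\frac{\log(2+N\Delta_j^2)}{\Delta_j},\qquad\zeta=\frac{\epsilon N}K .$$

We will use two summation bounds:
$$\sum_s2^sW_s\log(2+N4^{-s})\lesssim\Gamma,\qquad\frac{W_s}{\sqrt{H_s}}\le2\big(\sqrt{H_s}-\sqrt{H_{s+1}}\big).\tag{7}$$
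The second is immediate. For the first, put $x=2^s\Delta_j$. By (6), arm $j$ contributes to term $s$ at most a constant times
$$\Delta_j^{-1}\min\{x^2,x^{-1}\}\big(\log(2+N\Delta_j^2)+2|\log x|\big),$$
and we sum over the geometric sequence of values of $x$.

**Step 1: counting pulls.** Consider call $(s,d)$, in phase $v=s+d$. Stage $k$ has $b=|A|/x_k$, $h\le\ell y_0x_k^{1/4}$ and $m\le1+Mx_k/(p|A|)$. So it explores each arm of $B_k$ for $n\lesssim x_k^{5/8}\bar n$ pulls, where
$$\bar n=\ell y_0\Big(4^s+\frac{2^s}\epsilon\Big)+\frac{2^s}\epsilon\sqrt{\frac{\ell y_0M}{p|A|}} .$$
The stage contains $M(2\tau+D)\le4pbn+(6+D)M$ pulls in total. Call its first $(6+D)M$ default pulls, or all of them if there are fewer, *overhead*. Since $\sum_kx_k^{-3/8}\lesssim1$, the call has $O(p|A|\bar n)$ pulls other than overhead.

Phase $v$ has at most $v$ calls. By Lemmas 2 iii) and 5, the regret of all overhead is
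$$\lesssim\sum_vv(\lambda+v)(1+D)M2^{-v}\lesssim(1+D)M\lambda .$$

**Step 2: calls with $y_0>20$.** Here $y_0|A|\le\epsilon^2M8^{-v}$, so
$$p|A|\bar n\lesssim M\big(p\ell\,4^{-d}2^{-v}+\sqrt{p\ell}\,2^{-d}2^{-v/2}\big)\lesssim M2^{-v/2}.$$
Apart from overhead, these calls cost $O(\sum_vvM2^{-v/2})=O(M)$. From now on $y_0=20$.

**Step 3: the remaining default pulls.** By Cauchy–Schwarz and Lemmas 4 and 5, their regret in call $(s,d)$ is at most a constant times
$$2^{-v}\beta_v\min\{N,\ p\ell4^sH_s\}+\frac{p\ell2^{-d}}\epsilon\,\beta_vH_s+\frac{\sqrt{p\ell M}\,2^{-d}}\epsilon\,\beta_v\sqrt{H_s}.\tag{8}$$
For $\alpha\in\{1/2,1\}$, the bound $\beta_v\le1$ and (7) give
$$\beta_vH_s^\alpha\le H_s^\alpha-H_v^\alpha+\beta_vH_v^\alpha\le2\big(H_s^\alpha-H_{s+d+1}^\alpha\big).\tag{9}$$
For fixed $d$, the sum of (9) over $s$ is at most $2(d+1)K^\alpha$. Also $\sum_d(d+1)p\ell2^{-d}\lesssim1$. So the last two terms of (8) sum to $O(K/\epsilon+\sqrt{KM}/\epsilon)$.

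For the first term of (8), fix $d$ and sum over $s$ in two ways. By (9) and (7), the sum is
$$\lesssim p\ell2^{-d}\sum_s2^s\sum_{u\ge s}W_u\lesssim p\ell2^{-d}\,\Gamma .$$
It is also at most
$$2^{-d}\sum_s2^{-s}\min\{N,p\ell4^sK\}\lesssim2^{-d}\sqrt{p\ell KN}.$$
Summing over $d$ gives $O(\min\{\Gamma,\sqrt{KN}\})$.

**Step 4: exploration pulls.** Stage $0$ starts with $M\tau\ge2p|A|n$ default pulls. So call $(s,d)$ explores within the horizon only on the event
$$\mathcal E=\big\{p|A|(4^s+2^s/\epsilon)\le N\big\}.$$
Its exploration regret is $O(\gamma\bar nV\mathbf 1_{\mathcal E})$. In expectation, this is at most a constant times
$$\ell2^s\,\mathbb E[V\mathbf 1_{\mathcal E}]+\frac\ell\epsilon\,\mathbb E[V\mathbf 1_{\mathcal E}]+\frac1\epsilon\sqrt{\frac{\ell M}p}\ \mathbb E\frac V{\sqrt{|A|}}.\tag{10}$$
Lemmas 3 ii), 4 and 5 give
$$\mathbb E[V\mathbf 1_{\mathcal E}]\lesssim\min\Big\{W_s,\ K^{1/4}\Big(\frac N{p4^s}\Big)^{3/4},\ K\Big(\frac\zeta{p2^s}\Big)^{3/4}\Big\}.\tag{11}$$

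*First term of (10).* The event $\mathcal E$ is empty unless $d\le2\log_2(N4^{-s})$. By Lemma 2 i), (11) and (7), the total over all calls is $O(\Gamma)$. Alternatively, for fixed $d$, (11) and $W_s\le K$ bound the sum over $s$ by a constant times
$$\ell K^{1/4}\sum_s2^s\min\Big\{K,\frac N{p4^s}\Big\}^{3/4}\lesssim\ell\sqrt{KN/p}.$$
Indeed, the terms grow geometrically until $4^s=N/(pK)$ and then decay geometrically. Summing over $d$ gives $O(\sqrt{KN})$.

*Second term of (10).* Let $d_0=2\log_2(2+\zeta)$. By Lemma 2 i) and $\sum_sW_s\le K$, the calls with $d\le d_0$ contribute $O(d_0K/\epsilon)$. By the last bound in (11), the other calls contribute
$$\lesssim\frac K\epsilon\sum_s2^{-3s/4}\sum_{d>d_0}(d+1)2^{-3(d-d_0)/8}\lesssim\frac{d_0K}\epsilon .$$

*Third term of (10).* By Lemma 5, (7) and $\sum_d\sqrt{\ell/p}\lesssim1$, the total is $O(\sqrt{KM}/\epsilon)$.

Adding Steps 1–4 proves both regret bounds. ∎

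### D. Proof of Theorem 4

A central node can relay messages, so it suffices to treat the master-worker structure. Let $R$ be the worst-case regret of a given $\epsilon$-differentially private algorithm. We show that $R\gtrsim\min\{N,Z\}$ for each of the four terms $Z$. This proves the theorem.

**Factorization.** Let $\Pi_t$ be the transcript of all actions and messages up to and including the actions of slot $t$. It depends only on rewards of earlier slots. Messages take values in standard Borel spaces, and all rewards below lie in $\{0,\frac12,1\}$.

Each item of the transcript is drawn by one party, from a kernel that depends only on earlier items and on that party's own rewards. Dominate each kernel by its average over the finitely many reward sequences. These averaged kernels define a reference law. For fixed reward sequences $\mathbf r_1,\dots,\mathbf r_M$, the transcript has density $\prod_if_i(\pi\mid\mathbf r_i)$ with respect to this law, where $f_i$ collects the items of agent $i$.

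The function $f_i(\cdot\mid\mathbf r)$ is the density of the view of an adversary that draws all other items from the averaged kernels. So Definition 1 gives $f_i(\pi\mid\mathbf r)\le e^\epsilon f_i(\pi\mid\mathbf r')$ almost everywhere, whenever $\mathbf r$ and $\mathbf r'$ differ in one slot. Under an instance $\nu$, the density of $\Pi_t$ is
$$\prod_iL_i^\nu(\pi),\qquad L_i^\nu(\pi)=\sum_{\mathbf r}f_i(\pi\mid\mathbf r)\prod_{u<t}\nu_{a_i(u)}(r(u)).\tag{12}$$

For $0<\Delta\le1/4$, let $\nu^0$ have all arms $\mathrm{Bernoulli}(1/2)$, and let $\nu^j$ raise the mean of arm $j$ to $1/2+\Delta$.

**Lemma 6 (Information in a private transcript).** Let $\sigma\le t$ be a stopping time of $(\Pi_u)_u$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $\Pi_\sigma$ under $\nu^0$ and $\nu^j$, in either order. Then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le2\epsilon^2\Delta^2\,t\,e^{2\epsilon\Delta t}\ \mathbb E_{\mathbb P}[n_j(\sigma-1)].$$

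*Proof.* Applying (12) on each event $\{\sigma=u\}$ gives $d\mathbb Q/d\mathbb P=\prod_i\Lambda_i$, where $\Lambda_i$ is the ratio of the two values of $L_i$.

Fix a transcript, and pass from $\nu^0$ to $\nu^j$ in $L_i$ one pull of arm $j$ at a time. Let $F_0$ and $F_1$ be the averages of $f_i$ over the other rewards when the reward of this pull is $0$ or $1$. They are within a factor $e^\epsilon$ of each other. The step multiplies $L_i$ by
$$1+2\Delta\frac{F_1-F_0}{F_1+F_0}\in[1-\epsilon\Delta,\ 1+\epsilon\Delta],$$
since $\tanh(\epsilon/2)\le\epsilon/2$. Hence $|\log\Lambda_i|\le2\epsilon\Delta\,n_{i,j}(\sigma-1)$.

Moreover $\mathbb E_{\mathbb P}\Lambda_i=1$, because $\Lambda_i\,d\mathbb P$ is the law of $\Pi_\sigma$ when only agent $i$ faces the other instance. Using $e^x-1-x\le x^2e^{|x|}/2$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_i\mathbb E_{\mathbb P}[\Lambda_i-1-\log\Lambda_i]\le2\epsilon^2\Delta^2e^{2\epsilon\Delta t}\sum_i\mathbb E_{\mathbb P}\big[n_{i,j}(\sigma-1)^2\big].$$
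Finally $n_{i,j}(\sigma-1)\le t$. ∎

Below, $\mathbb P_j$ and $\mathbb E_j$ refer to the transcript under the instance with index $j$.

**The term $\sqrt{KN}$.** Suppose that $\frac1K\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le1/8$ for $\Pi_T$. Fact 2 and Jensen's inequality give $\frac1K\sum_j\mathbb E_jn_j(T)\le N(\frac1K+\frac14)$, and so
$$R\ge N\Delta/4.\tag{13}$$
Even if all rewards are revealed, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\Delta^2\mathbb E_0n_j(T)$. Thus (13) holds for $\Delta=\min\{\frac14,\frac18\sqrt{K/N}\}$, and $R\gtrsim\min\{N,\sqrt{KN}\}$.

**The term $(K/\epsilon)\log(2+\zeta)$, where $\zeta=\epsilon N/K$.** For this term only, we use deterministic rewards. In instance $0$, arm $1$ pays $1/2$ and the others pay $0$. Instance $j\ge2$ differs in that arm $j$ pays $1$.

Some $j\ge2$ has $\mathbb E_0n_j(T)\le2R/(K-1)\le4R/K$. With $b=8R/K$ we get $\mathbb P_0\{n_j(T)\le b\}\ge1/2$. By (12) and privacy, $d\mathbb P_j\ge e^{-\epsilon n_j(T)}d\mathbb P_0$. Hence $R\ge(N-b)e^{-\epsilon b}/4$.

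If $b>N/2$, then $R\ge N/8$. Otherwise $\zeta\le\epsilon b\,e^{\epsilon b}\le e^{2\epsilon b}-1$, so
$$R\ge\frac K{16\epsilon}\log(1+\zeta)\gtrsim\min\Big\{N,\ \frac K\epsilon\log(2+\zeta)\Big\}.$$

**The term $\sqrt{KM}/\epsilon$.** For $M\le K$ the previous bound covers this term. For $M>K$, return to the Bernoulli instances and take
$$\Delta=\min\Big\{\frac14,\ \frac{\sqrt{K/M}}{8\epsilon T}\Big\}.$$
Then $\epsilon\Delta T\le1/8$, and Lemma 6 with $\sigma=T$ gives
$$\frac1K\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2e^{1/4}\epsilon^2\Delta^2T^2\frac MK\le\frac18 .$$
By (13), $R\ge\min\{N/16,\ \sqrt{KM}/(32\epsilon)\}$.

**The term $M\lambda$.** Take $\Delta=1/4$ and the instance $\nu^J$, with $J$ uniform on $[K]$. The first slot alone costs at least $M/8$, which settles the case $\lambda<8$. Let $\lambda\ge8$, and define
$$\omega_0=\max\{\rho,16\},\qquad\omega_t=\exp(\omega_{t-1}^4).$$
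Let $\sigma_j$ be the first slot $u$ with $n_j(u)>\omega_uM/K$.

Fix $t\le T$ and write $\omega=\omega_{t-1}$, so that $\omega\ge\max\{\rho,4^{t+1}\}$. For $\sigma=\min\{\sigma_j,t\}$ we have $n_j(\sigma-1)\le\omega M/K$. Lemma 6 then gives, for the stopped transcript,
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le e^t\rho\,\omega\le\omega^3 .$$
The event $\{\sigma_j=t\}$ is determined by this transcript. By Markov's inequality, $\frac1K\sum_j\mathbb P_0\{\sigma_j=t\}\le t/\omega_t$. Applying Fact 2 to the pair formed by $J$ and the stopped transcript, we get
$$\frac1K\sum_j\mathbb P_j\{\sigma_j=t\}\le\frac{\omega^3+\log2}{\omega^4-\log t}\le\frac4\omega\le4^{-t}.$$
So with probability at least $2/3$, we have $n_J(t)\le\omega_tM/K$ for all $t\le T$. Any $t$ with $1\le t\le T$ and $2\omega_t\le K$ therefore gives
$$R\ge\frac23\cdot\frac14\Big(Mt-\frac M2\Big)\ge\frac{Mt}{12}.$$

It remains to choose $t$. Since $x^4\le e^x$ for $x\ge16$ and $\log^*16=3$, we have $\log^*(2\omega_t)\le\log^*\rho+2t+4$. This is less than $\log^*K$ when $2t\le\lambda-6$, and then $2\omega_t<K$. Taking $t=\min\{T,\lfloor(\lambda-6)/2\rfloor\}\ge\min\{T,\lambda/16\}$ gives $R\gtrsim\min\{N,M\lambda\}$. ∎
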